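\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\hc}[1]{\hat{\boldsymbol{#1}}}
\newcommand{\lo}{\overline{l}^{\,o}}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}

\begin{document}

\noindent AN ELEMENTARY PROOF OF THE LIMIT OF THE CONDITIONAL LOGISTIC
REGRESSION ESTIMATOR UNDER REPLICATION

\vskip 5mm
\noindent Claude. Autonomous unpublished manuscript

\vskip 5mm
\noindent ABSTRACT

For clustered binary outcomes, He and Ouyang showed that the conditional
maximum likelihood estimator (CMLE) of a logistic model converges to the
ordinary maximum likelihood estimator (MLE) when every data point is copied
$R$ times and $R\to\infty$. Their proof uses a contour integral and the method
of steepest descent. We give a short, self-contained proof under the same
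assumptions. By sorting a finite list of numbers, we choose each cluster effect
so that the observed cluster total is a sum of binomial modes. Since a mode has
probability at least $1/(R+1)$, the CMLE maximizes the ordinary average
log-likelihood to within $\log(R+1)/R$, and concavity completes the proof. No
integral, asymptotic expansion or limit theorem is needed.

\section{Introduction}

Suppose that $N=K_1+\cdots+K_J$ individuals are grouped into $J$ clusters of
sizes $K_1,\ldots,K_J$. Individual $k$ of cluster $j$ has a covariate vector
$\vc X_{j,k}\in\mathbb R^P$ and an outcome $Y_{j,k}\in\{0,1\}$, and
$S_j:=\sum_{k=1}^{K_j}Y_{j,k}$ is the cluster total. The cluster-specific
logistic model is
\begin{equation}\label{eq:model}
\operatorname{logit}\{P(Y_{j,k}=1\mid \vc X_{j,k},b_j)\}
=\vc X_{j,k}^T\vc\beta+b_j .
\end{equation}
The aim is to estimate $\vc\beta\in\mathbb R^P$, while the cluster effects
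$\vc b=(b_1,\ldots,b_J)^T$ are nuisance parameters. We work under the two
assumptions of \citet{HO}.

\begin{assum}[Cluster independence]\label{as:indep}
The outcomes, covariates and effects belonging to different clusters are
independent.
\end{assum}

\begin{assum}[Column rank]\label{as:rank}
The covariates are finite, and the $N\times(P+J)$ matrix with rows
$(\vc X_{j,k}^T,\vc e_j^T)$ has rank $P+J$, where $\vc e_j$ is the $j$-th
coordinate vector of $\mathbb R^J$.
\end{assum}

The rest of this section defines the estimators, reviews earlier work and
illustrates our idea on one cluster. Section~\ref{sec:main} proves the theorem,
and Appendix~\ref{sec:sort} supplies the sorting step.

\subsection{The ordinary and conditional estimators}

The average log-likelihood of ordinary logistic regression is
\begin{equation}\label{eq:lo}
\lo(\vc\beta,\vc b)=\frac1N\sum_{j=1}^J\sum_{k=1}^{K_j}
\Bigl\{Y_{j,k}(\vc X_{j,k}^T\vc\beta+b_j)
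-\log\bigl[1+\exp(\vc X_{j,k}^T\vc\beta+b_j)\bigr]\Bigr\},
\end{equation}
and an MLE is a finite maximizer $(\hc\beta^o,\hc b^o)$ of this function. Each
summand is strictly concave in $\vc X_{j,k}^T\vc\beta+b_j$, and by
Assumption~\ref{as:rank} these $N$ linear forms determine $(\vc\beta,\vc b)$.
Hence $\lo$ is strictly concave, and the MLE is unique if it exists.

Now replace every data point by $R$ identical copies within its cluster. This
leaves \eqref{eq:lo} unchanged. Conditioning on the new cluster totals $RS_j$
eliminates $\vc b$ and gives the average conditional log-likelihood
\begin{equation}\label{eq:lc}
l^c_R(\vc\beta)=\frac1{RN}\sum_{j=1}^J
\Biggl\{R\sum_{k=1}^{K_j}Y_{j,k}\vc X_{j,k}^T\vc\beta
-\log g_{j,R}(\vc\beta)\Biggr\},
\end{equation}
where, with $r_k$ counting the successes among the copies of individual $k$,
\begin{equation}\label{eq:g}
g_{j,R}(\vc\beta):=
\sum_{\substack{r_1,\ldots,r_{K_j}\in\{0,\ldots,R\}\\ r_1+\cdots+r_{K_j}=RS_j}}
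\ \prod_{k=1}^{K_j}\binom{R}{r_k}\exp(r_k\vc X_{j,k}^T\vc\beta).
\end{equation}
A CMLE is any maximizer $\hc\beta^c_R$ of $l^c_R$. Assumption~\ref{as:indep}
enters only in writing the two log-likelihoods as sums over clusters.

\subsection{Problem of interest: a simple proof of the limit}\label{sec:problem}

Replication models a common sampling weight $R$, so it matters how
$\hc\beta^c_R$ depends on $R$. At $R=1$ the two estimators can be far apart:
for matched pairs whose only covariate is the treatment indicator,
$\hat\beta^o=2\hat\beta^c_1$ \citep[pp.~244--245]{Andersen}. Infinite
replication was studied by \citet{HB}, and \citet{HO} proved that
$\hc\beta^c_R\to\hc\beta^o$ in the general model \eqref{eq:model}. Building on
\citet{HS}, they express $g_{j,R}$ as a Cauchy integral, locate a saddle point,
and estimate the integral near that point and away from it. This yields the
pointwise limit of $l^c_R$, and a result of \citet{AG} on sequences of concave
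functions then gives the convergence of the maximizers.

We know of no other published proof of their theorem, but several known results
could replace the contour integral. After a normalization, $g_{j,R}$ is the
probability that a sum of independent Bernoulli variables equals its mean. That
probability can be bounded below by the lattice local limit theorem
\citep[Chapter~VII]{Petrov}, by the extremal theorem of \citet{Hoeffding}, or by
the theorem of \citet{Darroch} relating the mean to the mode. Also, $g_{j,R}$ is
a coefficient of the real-rooted polynomial
$\prod_k[1+z\exp(\vc X_{j,k}^T\vc\beta)]^R$, to which the capacity inequalities
of \citet{Gurvits} apply; see \citet[Lemma~2.8]{CS} and
\citet[Lemma~5.7]{BLP}. These inequalities are the closest earlier results to
our key estimate. Each of these routes rests on a separate theorem about the
distribution of a sum, proved by Fourier analysis, by an extremal argument, or
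from the log-concavity of the coefficients of a product. This leads to the
question that we address.

\medskip
\noindent{\bf Research question:} Can the limit of the CMLE be obtained directly,
with no theorem about the distribution of a sum?

\subsection{A motivating example}\label{sec:example}

Take a cluster of two individuals with one observed success, and let $R=3$, so
that the replicated total is $3$. Suppose that $\exp(\vc X^T\vc\beta)$ equals
$1$ for the first individual and $4$ for the second. If the copies were drawn
independently from \eqref{eq:model} with cluster effect $b$, the two success
counts would be binomial with three trials and odds $e^b$ and $4e^b$.
Table~\ref{tab:modes} lists their modes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccccc}\hline
range of $e^b$ & $(0,\frac1{12}]$ & $[\frac1{12},\frac14]$ & $[\frac14,\frac13]$
& $[\frac13,\frac34]$ & $[\frac34,1]$ & $[1,3]$ & $[3,\infty)$\\ \hline
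modes & $(0,0)$ & $(0,1)$ & $(0,2)$ & $(1,2)$ & $(1,3)$ & $(2,3)$ & $(3,3)$\\
sum of modes & 0 & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
\end{tabular}
\caption{Modes of the two success counts as the cluster effect increases.}
\label{tab:modes}
\end{table}

Two features of this example hold in general. First, the sum of the modes passes
through every possible total, so some $b$ makes it equal to the observed one.
Second, each count has four possible values, so its mode has probability at
least $1/4$. For that $b$, the observed total therefore has probability at least
$1/16$, and we did not have to study the distribution of the total to see this.

\section{Main result}\label{sec:main}

We prove Theorem~1 of \citet{HO} in its original generality.

\begin{theorem}\label{thm:main}
Fix $J$, $K_1,\ldots,K_J$ and the data in model \eqref{eq:model}, and let
Assumptions~\ref{as:indep} and~\ref{as:rank} hold. If the MLE
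$(\hc\beta^o,\hc b^o)$ and the CMLEs $\hc\beta^c_R$ exist, then
$\hc\beta^c_R\to\hc\beta^o$ as $R\to\infty$.
\end{theorem}

We make two comments on the scope of the proof. First, it is deterministic, so
for random data it applies to every realization that meets the hypotheses.
Second, it applies unchanged along any subsequence of values of $R$.

Our plan is to show that $\hc\beta^c_R$, paired with suitable cluster effects,
almost maximizes the single function $\lo$. The following standard consequence
of concavity \citep[compare][]{HP} shows that this is enough.

\begin{pro}\label{pro:concave}
Let $M:\mathbb R^d\to\mathbb R$ be continuous and concave, with a unique
maximizer $\vc\theta^*$. If $M(\vc\theta_R)\to M(\vc\theta^*)$, then
$\vc\theta_R\to\vc\theta^*$.
\end{pro}

\begin{proof}
Given $\delta>0$, let $\mu<M(\vc\theta^*)$ be the maximum of $M$ on the sphere
of radius $\delta$ about $\vc\theta^*$. If $\|\vc\theta-\vc\theta^*\|\ge\delta$,
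the segment from $\vc\theta^*$ to $\vc\theta$ meets this sphere, so concavity
gives $\mu\ge\min\{M(\vc\theta^*),M(\vc\theta)\}=M(\vc\theta)$. For all large
$R$ we have $M(\vc\theta_R)>\mu$, and hence $\|\vc\theta_R-\vc\theta^*\|<\delta$.
\end{proof}

The cluster effects come from the general form of the observation in
Section~\ref{sec:example}. Denote the binomial probabilities with $R$ trials and
log-odds $\eta$ by
\begin{equation}\label{eq:p}
p_R(r;\eta):=\binom Rr\frac{e^{r\eta}}{(1+e^{\eta})^R},\qquad r=0,\ldots,R.
\end{equation}

\begin{pro}\label{pro:sort}
Let $R,K\ge1$ and $0\le m\le RK$ be integers, and let
$a_1,\ldots,a_K\in\mathbb R$. There exist $b\in\mathbb R$ and
$r_1,\ldots,r_K\in\{0,\ldots,R\}$ with $r_1+\cdots+r_K=m$ such that
\[
p_R(r_k;a_k+b)\ge\frac1{R+1},\qquad k=1,\ldots,K.
\]
\end{pro}

The proof takes one paragraph and is given in Appendix~\ref{sec:sort}. Its
ingredients are classical. Bounding a modal probability by the reciprocal of the
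number of outcomes is a step in the method of types \citep[Section~11.1]{CT},
and exponential tilting is a familiar way to move a mode. Allocating $m$ units by
ranking successive ratios is the principle behind the divisor methods of
apportionment \citep{BY}; see \citet{Finucan} and \citet{RM} for related
descriptions of multinomial and hypergeometric modes. Likewise, identity
\eqref{eq:identity} below is the usual factorization of a likelihood into
conditional and marginal parts. Our contribution is to combine these facts by
choosing the cluster effect to match a sum of modes, where the saddle point of
\citet{HO} matches a sum of means.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_{j,R}(\vc\beta,b_j)$ be the probability that $K_j$ independent binomial
variables, with $R$ trials each and log-odds $\vc X_{j,k}^T\vc\beta+b_j$, add up
to $RS_j$. By \eqref{eq:g} and \eqref{eq:p},
\[
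q_{j,R}(\vc\beta,b_j)=\frac{e^{RS_jb_j}\,g_{j,R}(\vc\beta)}
{\prod_{k=1}^{K_j}\bigl[1+\exp(\vc X_{j,k}^T\vc\beta+b_j)\bigr]^R}.
\]
Taking logarithms and comparing \eqref{eq:lo} with \eqref{eq:lc}, we get
\begin{equation}\label{eq:identity}
l^c_R(\vc\beta)=\lo(\vc\beta,\vc b)
-\frac1{RN}\sum_{j=1}^J\log q_{j,R}(\vc\beta,b_j)
\qquad\text{for all }\vc\beta\text{ and }\vc b.
\end{equation}
Fix $\vc\beta$ and $R$. Probabilities are at most $1$, so
\begin{equation}\label{eq:lower}
l^c_R(\vc\beta)\ge\lo(\vc\beta,\vc b)\qquad\text{for every }\vc b.
\end{equation}
For each $j$, apply Proposition~\ref{pro:sort} with $K=K_j$, $m=RS_j$ and
$a_k=\vc X_{j,k}^T\vc\beta$. It gives an effect $b_j$ and an outcome
$(r_1,\ldots,r_{K_j})$ that has total $RS_j$ and probability at least
$(R+1)^{-K_j}$. Thus $q_{j,R}(\vc\beta,b_j)\ge(R+1)^{-K_j}$. Since
$\sum_jK_j=N$, identity \eqref{eq:identity} yields
\begin{equation}\label{eq:upper}
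l^c_R(\vc\beta)\le\lo(\vc\beta,\vc b)+\frac{\log(R+1)}R
\qquad\text{for some }\vc b.
\end{equation}

Let $\vc b_R$ satisfy \eqref{eq:upper} at $\vc\beta=\hc\beta^c_R$. Using
\eqref{eq:lower}, the definition of the CMLE, and \eqref{eq:upper} in turn,
\[
\lo(\hc\beta^o,\hc b^o)\le l^c_R(\hc\beta^o)\le l^c_R(\hc\beta^c_R)
\le\lo(\hc\beta^c_R,\vc b_R)+\frac{\log(R+1)}R .
\]
The left side is the maximum of $\lo$, so $\lo(\hc\beta^c_R,\vc b_R)$ converges
to that maximum. Proposition~\ref{pro:concave} with $M=\lo$ now gives
$(\hc\beta^c_R,\vc b_R)\to(\hc\beta^o,\hc b^o)$.
\end{proof}

\section{Discussion}

We have derived the limit of the CMLE from a single term of the sum
\eqref{eq:g}. The resulting bound $(R+1)^{-K_j}$ is cruder than the order
$R^{-1/2}$ that a saddle point analysis provides, but the difference vanishes
after taking logarithms and dividing by $R$. In return, the bound does not
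depend on $\vc\beta$ or on the covariates. We can therefore apply it at the CMLE
itself, which is why the proof needs neither the concavity of $l^c_R$ nor a
theorem on sequences of concave functions.

The same inequalities also identify the limit of the conditional
log-likelihood. Write $l^o(\vc\beta):=\sup_{\vc b}\lo(\vc\beta,\vc b)$ for the
profile log-likelihood. By \eqref{eq:lower} and \eqref{eq:upper},
\[
0\le l^c_R(\vc\beta)-l^o(\vc\beta)\le\frac{\log(R+1)}R
\qquad\text{for all }\vc\beta\in\mathbb R^P\text{ and }R\ge1.
\]
Hence the pointwise convergence $l^c_R\to l^o$ found by \citet{HO} is uniform in
the parameter, in the data, and in the number and sizes of the clusters.

\begin{center}
{\large\bf APPENDIX}
\end{center}

\appendix
\section{Proof of Proposition~\ref{pro:sort}}\label{sec:sort}

As in Table~\ref{tab:modes}, we list the values of $b$ at which a mode moves up
by one, and we stop after $m$ of them.

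\begin{proof}[Proof of Proposition~\ref{pro:sort}]
For $1\le k\le K$ and $1\le r\le R$, definition \eqref{eq:p} gives
\begin{equation}\label{eq:ratio}
\frac{p_R(r;a_k+b)}{p_R(r-1;a_k+b)}=\exp(b-c_{k,r}),
\qquad\text{where }\ c_{k,r}:=\log\frac{r}{R+1-r}-a_k .
\end{equation}
Sort the $RK$ pairs $(k,r)$ in nondecreasing order of $c_{k,r}$, breaking ties
arbitrarily, and mark the first $m$. Choose $b\in\mathbb R$ so that
$c_{k,r}\le b$ for all marked pairs and $c_{k,r}\ge b$ for all unmarked pairs.
Let $r_k$ be the number of marked pairs with first entry $k$, so that
$r_1+\cdots+r_K=m$. Since $c_{k,r}$ is strictly increasing in $r$, the pair
$(k,r)$ is marked exactly when $r\le r_k$. The ratio \eqref{eq:ratio} is
therefore at least $1$ for $r\le r_k$ and at most $1$ for $r>r_k$. Thus
$p_R(r_k;a_k+b)$ is the largest of $R+1$ probabilities that add up to $1$, and
so it is at least $1/(R+1)$.
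\end{proof}

\end{document}
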